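# Price then Allocate: The Sample Complexity of Optimal Auctions with Monotone Hazard Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers increasingly tune their auctions on past bids, so it matters how much data a near-optimal auction requires. For $n$ independent bidders with continuous monotone hazard rate distributions, the number of samples needed for a $1-\varepsilon$ fraction of the optimal revenue was known only to lie between $\tilde\Omega(n\varepsilon^{-3/2})$ and $\tilde O(n\varepsilon^{-2})$. We close this gap, including its logarithmic factors. With $N$ samples and $k=\min\{n,N\}$, the minimax relative regret for a single item is of order $(k/N)^{2/3}/\log(1+k)$. The sample complexity is therefore $\Theta\big(n(\varepsilon\log(1+n))^{-3/2}\big)$ for small $\varepsilon$, and it never exceeds $e^{O(1/\varepsilon)}$, however many bidders there are. A simple empirical Myerson auction attains this rate, and its guarantee holds under every matroid constraint. The analysis splits auction regret into single-bidder terms in which an estimation error counts only when it is comparable to the bidder's winning margin.

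## 1 Introduction

Auctions allocate advertising slots, computing capacity and many other goods in online markets. When the bidders' value distributions are known, the revenue-maximizing auction ranks bidders by their virtual values (Myerson, 1981). In practice the seller has only past observations. This raises a basic question in learning theory, formulated by Cole and Roughgarden (2014): how many samples are needed to earn a $1-\varepsilon$ fraction of the optimal revenue?

The answer is known up to logarithmic factors for regular and for bounded distributions (Guo, Huang and Zhang, 2019). It has remained open for continuous distributions with a monotone hazard rate (MHR), a class that includes the uniform, exponential and truncated normal laws. For one buyer, Huang, Mansour and Roughgarden (2018) showed that $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ samples suffice and $\Omega(\varepsilon^{-3/2})$ are necessary. For $n$ bidders, Guo et al. (2019) proved the upper bound $\tilde O(n\varepsilon^{-2})$. Their matching lower bound uses discrete distributions, and for continuous ones they obtained $\tilde\Omega(n\varepsilon^{-3/2})$. To our knowledge, the exponent of $\varepsilon$ was unknown even for two non-identical bidders.

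This paper determines the rate up to universal constants. With $N$ samples per bidder, the minimax fraction of revenue lost is of order

$$
r_{n,N}=\frac{1}{\log(1+k)}\Big(\frac kN\Big)^{2/3},\qquad k=\min\{n,N\}. \tag{1}
$$

Hence the exponent is $3/2$ for every number of bidders, and continuous MHR distributions are polynomially easier to learn from than discrete ones. For $n=1$, Eq. (1) removes the logarithm from the known upper bound. For $n\ge N$, it shows that the regret is of order $1/\log(1+N)$, with no dependence on $n$.

The main difficulty is that an auction compares estimated virtual values with each other. These estimates need not be uniformly accurate, because an MHR distribution can have an unbounded or discontinuous hazard rate. We show that the regret is bounded by a sum of single-bidder terms. Each term compares one bidder with a threshold that is independent of her own data, and counts her estimation error only near that threshold. Such a term is effectively quadratic in a cube-root estimation error, which produces the exponent $2/3$.

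Section 2 describes the model. Section 3 presents the mechanism and its incentive guarantees. Section 4 develops the upper and lower bounds. Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Model Setup

A seller faces $n$ bidders with independent values $v_i\sim F_i$. The sets of bidders that can win together are the independent sets of a known matroid, in which every singleton is independent. A single-item auction is the case of rank one. The seller does not know $F=F_1\times\dots\times F_n$, but observes $N$ independent profiles $(V_{1j},\dots,V_{nj})\sim F$, $j=1,\dots,N$.

**Assumption 1 (Continuous MHR).** Each $F_i$ has a density $f_i$ supported on an interval of $[0,\infty)$, and the hazard rate $f_i/(1-F_i)$ is nondecreasing on that interval.

Assumption 1 places no bound on the support and requires no smoothness. It is convenient to write

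$$
v_i=g_i(T_i),\qquad T_i\sim\mathrm{Exp}(1),\qquad g_i(t)=F_i^{-1}(1-e^{-t}),
$$

where $g_i(0)\ge0$ is the left end of the support. As the inverse of the convex cumulative hazard, $g_i$ is continuous, strictly increasing and concave on $[0,\infty)$. Let $s_i(t)$ and $s_i(t-)$ denote its right and left derivatives. Since $s_i$ is the reciprocal hazard rate, the virtual value of bidder $i$ is

$$
\Phi_i=\varphi_i(T_i),\qquad \varphi_i(t)=g_i(t)-s_i(t).
$$

The function $\varphi_i$ is right-continuous and strictly increasing, with $\varphi_i(0)=-\infty$ allowed. Concavity gives

$$
\varphi_i(t+1)\ge g_i(t)\qquad\text{for all }t\ge0. \tag{2}
$$

### 2.2 Incentive Requirements

A learner maps the samples to a mechanism, possibly at random. The mechanism must have two properties.

**Incentive Compatibility (IC).** Bidding her value maximizes each bidder's expected utility, whatever the others bid.

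**Individual Rationality (IR).** A truthful bidder has nonnegative expected utility, whatever the others bid.

### 2.3 Regret and Sample Complexity

We use the following facts from Myerson (1981). An IC and IR mechanism with winning probabilities $x_i(v)$ has expected revenue $\mathrm{REV}\le\mathbb E\sum_i x_i(v)\Phi_i$. Under Assumption 1, the optimal revenue is

$$
\mathrm{OPT}=\mathbb E\max_{S\text{ independent}}\sum_{i\in S}\Phi_i .
$$

**Regret.** The regret of a learned mechanism is $R=\mathrm{OPT}-\mathrm{REV}$. It is random through the samples, and its relative version is $R/\mathrm{OPT}$.

**Sample complexity.** For a single item, $N^*(n,\varepsilon)$ is the least $N\ge1$ for which some learner achieves $R\le\varepsilon\,\mathrm{OPT}$ with probability at least $2/3$, for every $F$ satisfying Assumption 1.

## 3 Mechanism Design from Samples

### 3.1 The Empirical Myerson Mechanism

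We use a version of the empirical Myerson auction of Cole and Roughgarden (2014). It discards no samples and has no tuning parameter.

*Phase I: Price each bidder.* For a hypothetical cost $x\ge0$, let $\pi_i(x)$ be the smallest maximizer of

$$
z\mapsto (z-x)\,\#\{j:V_{ij}\ge z\}\qquad\text{over }z\ge x. \tag{3}
$$

If $x<\max_jV_{ij}$, then $\pi_i(x)$ is one of the samples. Otherwise $\pi_i(x)=x$. The score of a bid $v$ is the supremum of the costs at which this pricing rule would serve it:

$$
\psi_i(v)=\sup\big(\{0\}\cup\{x\ge0:\pi_i(x)\le v\}\big). \tag{4}
$$

Within the range of the samples, $\psi_i$ is the positive part of the ironed virtual value of the empirical distribution. It is zero below the smallest sample, and $\psi_i(v)=v$ above the largest. It can be computed by sorting the samples and taking one concave hull.

*Phase II: Allocate by score.* Given the bids, put $\Psi_i=\psi_i(v_i)$. Run the greedy matroid algorithm on the bidders with positive scores, breaking ties by index. Each winner pays the infimum of the bids with which she would have won.

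### 3.2 Incentive Guarantees

**Proposition 1.** *For every realization of the samples, the mechanism is IC and IR. Almost surely its expected revenue is $\mathbb E\big[\sum_{i\in\hat S}\Phi_i\mid\text{samples}\big]$, where $\hat S$ is the set of winners.*

The regret is therefore the true virtual surplus lost by ranking bidders according to $\Psi_i$ in place of $\Phi_i$.

## 4 Regret Analysis

We first reduce the regret to single-bidder quantities, then bound it, and finally show that the bound cannot be improved. Throughout, $C$ denotes a universal constant that may change from line to line. We write $a\asymp b$ if $a/b$ lies between two positive universal constants. Logarithms are natural.

### 4.1 From Auctions to Single Bidders

For a fixed threshold $c\ge0$, define the underestimation and overestimation losses

$$
\begin{aligned}
\Delta_i^-(c)&=\mathbb E\big[(\Phi_i-\Psi_i)\,\mathbf 1\{0\le\Phi_i-c\le2(\Phi_i-\Psi_i)\}\big],\\
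\Delta_i^+(c)&=\mathbb E\big[(\Psi_i-\Phi_i)\,\mathbf 1\{\Psi_i>0,\ 0\le\Psi_i-c\le2(\Psi_i-\Phi_i)\}\big].
\end{aligned}
$$

The expectations are over the samples and the value of bidder $i$.

For weights $y\in\mathbb R^n$, let $W_y(S)$ be the largest weight of an independent subset of $S$. The critical weight of bidder $i$ is

$$
\theta_i(y)=W_y([n]\setminus\{i\})-\max\Big\{\sum_{j\in S}y_j:\ i\notin S,\ S\cup\{i\}\text{ independent}\Big\}.
$$

It does not depend on $y_i$. For a single item, $\theta_i(y)=\max\{0,\max_{j\ne i}y_j\}$.

**Proposition 2 (Regret decomposition).** *The empirical Myerson mechanism satisfies*

$$
\mathbb E R\le2\sum_{i=1}^n\mathbb E\big[\Delta_i^-(\theta_i(\Phi))+\Delta_i^+(\theta_i(\Psi))\big].
$$

Underestimates are measured against the true competition and overestimates against the learned competition. In both cases a bidder is charged only when she reaches a winning threshold. This will prevent a large number of irrelevant bidders from inflating the sum.

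**Proposition 3 (Single-bidder bound).** *Under Assumption 1, fix $c\ge0$ with $p=\mathbb P(v_i\ge c)>0$, and put $\tau=\log(1/p)$. Then*

$$
\Delta_i^-(c)+\Delta_i^+(c)\le C\,\frac{g_i(\tau+1)}{\tau+1}\;p\,\min\{1,(Np)^{-2/3}\}.
$$

*If $p=0$, both losses vanish.*

Here $Np$ is the expected number of samples above the threshold. The factor $1/(\tau+1)$ reflects that values and virtual values are relatively close in the tail of an MHR distribution. It is the source of the logarithm in Eq. (1).

### 4.2 Upper Bounds

**Theorem 1 (Expected regret bound).** *Under Assumption 1, for all $n,N\ge1$ and every matroid, the empirical Myerson mechanism satisfies*

$$
\mathbb ER\le C\,r_{n,N}\,\mathrm{OPT}.
$$

For a single item, the bound of Guo et al. (2019) corresponds to relative regret $\tilde O(\sqrt{n/N})$. Theorem 1 improves the exponent to $2/3$, and its constant does not depend on the rank of the matroid. The same exponent holds with high probability.

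**Theorem 2 (High-probability regret bound).** *In the setting of Theorem 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R\le C\Big(\frac{n\log(2nN/\delta)}{N}\Big)^{2/3}\mathrm{OPT}.
$$

### 4.3 Minimax Optimality

**Theorem 3 (Minimax lower bound).** *There is a universal constant $c_0\in(0,1)$ with the following property. For a single item, all $n,N\ge1$ and every learner, some $F$ satisfying Assumption 1 has*

$$
\mathbb P\big(R\ge c_0\,r_{n,N}\,\mathrm{OPT}\big)\ge2/5 .
$$

The polynomial part of this bound is due to Huang et al. (2018) and Guo et al. (2019). Our proof follows the latter's plan of placing many perturbed bidders against an almost deterministic competitor. It tracks the logarithm and covers every pair $(n,N)$. Together, Theorems 1 and 3 determine the sample complexity.

**Corollary 1 (Sample complexity).** *If $0<\varepsilon<c_0/\log(1+n)$, then*

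$$
N^*(n,\varepsilon)\asymp\frac{n}{(\varepsilon\log(1+n))^{3/2}} .
$$

*If $c_0/\log(1+n)\le\varepsilon\le c_0/2$, then $\log N^*(n,\varepsilon)\asymp1/\varepsilon$. For all $n$ and all $\varepsilon\in(0,1)$, $N^*(n,\varepsilon)\le e^{C/\varepsilon}$.*

Thus the nearly linear dependence on the number of bidders arises only at accuracies of order $1/\log n$ or finer.

## 5 Related Work

Our results connect three lines of research: learning auctions, pricing a single buyer, and shape-constrained estimation.

**Learning Auctions.** Cole and Roughgarden (2014) proved polynomial upper and lower bounds for non-identical bidders. The upper bounds were improved by Morgenstern and Roughgarden (2015) and by Devanur, Huang and Psomas (2016), through uniform convergence over discretized auctions. The closest work is Guo et al. (2019), which combines a shaded empirical distribution with revenue monotonicity. These analyses control the error in estimating revenue itself, which is of order $N^{-1/2}$ already for one exponential bidder. Proposition 2 controls only errors that can change the allocation.

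**Pricing a Single Buyer.** Dhangwatnotai, Roughgarden and Yan (2015) analyzed empirical reserve prices, and Huang et al. (2018) obtained the exponent $3/2$ from the curvature of MHR revenue curves. Our localization of the prices $\pi_i(x)$ uses that curvature at every cost $x$. For one posted price, the principle that regret is of second order in the estimation error appears in Segal (2003), and Gao et al. (2025) state it for the uniform error of a density estimate. Propositions 2 and 3 give a version for competing bidders that needs no uniform accuracy. Recent work also studies distribution-dependent learning curves (Hanneke et al., 2026) and access through pricing queries (Tang, Wang and Zhang, 2026).

**Shape-Constrained Estimation.** Cube-root rates for slopes of concave majorants and for empirical maximizers are classical (Prakasa Rao, 1969; Kim and Pollard, 1990). Passing between a slope and a maximizer, as in Eq. (4), is the switch relation of Groeneboom (1985). Charging an error only when it is comparable to a margin is standard for plug-in classifiers (Audibert and Tsybakov, 2007). In our setting the required margin behavior follows from Assumption 1.

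## 6 Conclusion

This paper determines, up to universal constants, the minimax regret of learning a single-item auction for continuous MHR bidders. The sample complexity has exponent $3/2$ in $1/\varepsilon$ for any number of bidders, and an empirical Myerson auction attains it without tuning.

Several questions remain. First, Theorem 2 matches the lower bound only up to logarithmic factors, and the exact dependence on the confidence level is open. Second, our lower bound concerns a single item, and particular matroids may allow a better dependence on $n$. Third, the regret decomposition uses submodularity, so general downward-closed constraints need a further argument.

## Appendix

### A. Proof of Proposition 1

Drop the bidder index. Prices below $x$ have nonpositive empirical profit, so $\pi(x)$ maximizes (3) over all prices.

We claim that $\pi$ is nondecreasing. Let $x<x'$. If $x'\ge\max_jV_j$, then $\pi(x)\le x'=\pi(x')$. Otherwise both prices are samples. Adding their two optimality inequalities shows that at least as many samples accept $\pi(x)$ as accept $\pi(x')$, so $\pi(x)\le\pi(x')$.

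Consequently $\psi$ is nondecreasing, $0\le\psi(v)\le v$, and for $x\ge0$,

$$
\psi(v)>x\ \Longrightarrow\ \pi(x)\le v\ \Longrightarrow\ \psi(v)\ge x. \tag{5}
$$

The greedy allocation is monotone in each score, hence in each bid. A monotone allocation with threshold payments is IC and IR.

By (5), every winning bid is at least $\pi(0)\ge g(0)$. Thus a threshold that is met with positive probability has the form $g(a)$ with $a\ge0$. Its expected payment is $g(a)e^{-a}=\int_a^\infty\varphi(t)e^{-t}dt$. Averaging over the other bids and summing over bidders proves the revenue identity. ∎

### B. Proof of Proposition 2

The definition of $\theta_i$ gives

$$
W_y([n])-W_y([n]\setminus\{i\})=(y_i-\theta_i(y))_+ .
$$

Every member of a maximum-weight independent set has $y_i\ge\theta_i(y)$. A bidder with $y_i>\theta_i(y)$ belongs to every such set. Also

$$
0\le\theta_i(y)\le\max_j (y_j)_+, \tag{6}
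$$

because removing at most one element from an independent set makes room for $i$.

Let $S^*$ be a maximum-weight independent set for $\Phi$. The set $\hat S$ has maximum weight for $\Psi$. Put

$$
G=\sum_{i\in S^*}\Phi_i-\sum_{i\in\hat S}\Phi_i\ge0,\qquad \hat G=\sum_{i\in\hat S}\Psi_i-\sum_{i\in S^*}\Psi_i\ge0 .
$$

The function $W_y(S)=\int_0^\infty\operatorname{rank}\{i\in S:y_i>z\}\,dz$ is submodular. Since $\hat S$ avoids $S^*\setminus\hat S$,

$$
G\ge W_\Phi([n])-W_\Phi\big([n]\setminus(S^*\setminus\hat S)\big)\ge\sum_{i\in S^*\setminus\hat S}(\Phi_i-\theta_i(\Phi)).
$$

In the same way, $\hat G\ge\sum_{i\in\hat S\setminus S^*}(\Psi_i-\theta_i(\Psi))$. On the other hand,

$$
G+\hat G=\sum_{i\in S^*\setminus\hat S}(\Phi_i-\Psi_i)+\sum_{i\in\hat S\setminus S^*}(\Psi_i-\Phi_i).
$$

Substituting these three relations into $G\le2(G+\hat G)-G-\hat G$ yields

$$
G\le\sum_{i\in S^*\setminus\hat S}\big[2(\Phi_i-\Psi_i)-(\Phi_i-\theta_i(\Phi))\big]+\sum_{i\in\hat S\setminus S^*}\big[2(\Psi_i-\Phi_i)-(\Psi_i-\theta_i(\Psi))\big].
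$$

Each term of the first sum is at most twice the integrand of $\Delta_i^-(c)$ at $c=\theta_i(\Phi)$. Each term of the second is at most twice the integrand of $\Delta_i^+(c)$ at $c=\theta_i(\Psi)$. These integrands are nonnegative, so both sums can then be extended to all bidders. The two thresholds are independent of the samples and value of bidder $i$. Taking expectations and using $\mathbb ER=\mathbb EG$ completes the proof. ∎

### C. Localization of Empirical Prices

In Appendices C and D we fix one bidder and drop her index. Her value is $v=g(T)$, and we now write her samples as $g(T_1),\dots,g(T_N)$. Put $Y(t)=\#\{j:T_j\ge t\}$.

The points $e^{-T_j}$ are independent and uniform on $[0,1]$. For an interval $I\subseteq[0,1]$, let $\#I$ be the number of these points in $I$. Call $I$ *$\alpha$-bad* if $|\#I-N|I||>\alpha N|I|$. Let $\rho(q,\alpha)$ be the supremum of $\max\{|I|,\#I/N\}$ over the $\alpha$-bad intervals that have $q$ as an endpoint, or zero if there are none.

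**Lemma 1.** *For fixed $q\in[0,1]$ and $\alpha\in(0,1]$, $\mathbb E\rho(q,\alpha)\le C/(N\alpha^2)$.*

*Proof.* Fix one side of $q$, and let $I_m$ be the closed interval of length $m$ extending from $q$ on that side. Almost surely no point equals $q$, so the counts of non-closed intervals are limits of the counts $\#I_m$.

As $m$ decreases, $\#I_m/m$ is a martingale: given the points outside $I_m$, those inside are uniform on it. By Doob's inequality for its exponentials, the Chernoff bounds at one length hold simultaneously for all larger lengths. Hence a bad interval on this side has length above $z/2$ with probability at most $2e^{-Nz\alpha^2/6}$.

The interval $I_{z/2}\cap[0,1]$ contains more than $Nz$ points with probability at most $e^{-Nz/6}$. Adding both sides gives $\mathbb P(\rho>z)\le6e^{-Nz\alpha^2/6}$. Integrate over $z$. ∎

For $a,\ell\ge0$, let $H(a,\ell)$ be the event that

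$$
(b-a+2)\,Y(b)\ge Y(a)\ge1\qquad\text{for some }b>a+\ell .
$$

**Lemma 2.** *We have $\mathbb P(H(a,\ell))\le(\ell+3)e^{-\ell}$ and $\mathbb P(H(a,3))\le\min\{1/3,\,Ce^a/N\}$.*

*Proof.* Given $Y(a)=\kappa\ge1$, the overshoots $E_1,\dots,E_\kappa$ above $a$ are independent $\mathrm{Exp}(1)$ variables. The event implies $\sum_j(E_j+2)\mathbf 1\{E_j>\ell\}\ge\kappa$. Each summand has mean $(\ell+3)e^{-\ell}$, so Markov's inequality gives the first claim.

For $\ell=3$ the mean is below $1/3$, and Chebyshev's inequality bounds the conditional probability by $C/(\kappa+1)$. Finally, $Y(a)$ is binomial with parameters $N$ and $e^{-a}$, so $\mathbb E[1/(Y(a)+1)]\le e^a/N$. ∎

**Lemma 3.** *Fix $x\ge0$ and $\alpha\in(0,1]$.*

*(a) If $a\ge0$ and $g(a)-x\ge(1+\alpha)s(a)$, then*

$$
\mathbb P(T>a,\ v<\pi(x))\le\frac{C}{N\alpha^2}.
$$

*(b) If $b>0$ and $g(b)-x\le(1-\alpha)s(b-)$, then*

$$
\mathbb P(T<b,\ v\ge\pi(x))\le\frac{C}{N\alpha^2},\qquad
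\mathbb E\big[s(T)\mathbf 1\{T<b,\ v\ge\pi(x)\}\big]\le\frac{C(g(b)-x)_+}{N\alpha^2}.
$$

*Proof.* For $a<b$ write $D=Y(a)-Y(b)$ and $m=e^{-a}-e^{-b}$. Note that

$$
(b-a)e^{-b}\le m\le(b-a)e^{-a}.
$$

(a) Condition on the samples, and suppose $\pi(x)>g(a)$. Since $g(a)>x$, the price is a sample $g(b)$ with $b>a$. The conditional probability to be bounded is $m$. Comparing the empirical profits of $g(b)$ and $g(a)$ gives $(g(b)-g(a))Y(b)\ge(g(a)-x)D$. By concavity,

$$
(b-a)Y(b)\ge(1+\alpha)D. \tag{7}
$$

If $b>a+3$, then $H(a,3)$ occurs. By Lemma 2, this case contributes at most $e^{-a}\cdot Ce^a/N=C/N$.

Suppose $b\le a+3$. If neither $(e^{-b},e^{-a}]$ nor $[0,e^{-b}]$ were $\alpha/4$-bad, then (7) would give $1+\alpha/4\ge(1+\alpha)(1-\alpha/4)$, which is false. Hence $m\le\rho(e^{-a},\alpha/4)+e^3\rho(0,\alpha/4)$. Apply Lemma 1.

(b) Condition on the samples, and suppose $\pi(x)<g(b)$. Then $\pi(x)=g(a)\ge x$ for some $a\in[0,b)$. The two conditional quantities are at most $m$ and $e^{-a}(g(b)-g(a))$. Comparing empirical profits gives

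$$
(g(b)-x)D\ge(g(b)-g(a))Y(a), \tag{8}
$$

and therefore $(1-\alpha)D\ge(b-a)Y(a)$.

If neither $(e^{-b},e^{-a}]$ nor $[0,e^{-a}]$ were $\alpha/2$-bad, we would obtain $(1-\alpha)(1+\alpha/2)\ge1-\alpha/2$, which is false. Put $\rho=\rho(e^{-b},\alpha/2)+\rho(0,\alpha/2)$. There are two cases.

- If $[0,e^{-a}]$ is bad, then $m\le e^{-a}\le\rho$ and $e^{-a}(g(b)-g(a))\le\rho\,(g(b)-x)$.
- Otherwise $m\le\rho$, $D\le N\rho$ and $Y(a)\ge Ne^{-a}/2$. Then (8) gives $e^{-a}(g(b)-g(a))\le2\rho\,(g(b)-x)$.

Lemma 1 now proves both claims. ∎

**Lemma 4.** *Let $c\ge0$, $p=\mathbb P(v\ge c)>0$ and $\tau=\log(1/p)$. Then $\mathbb P(\Phi>c)\ge p/e$, and*

$$
p\,g(\tau+1)\le100\min\big\{\mathbb E[v\mathbf 1\{\Phi>c\}],\ \mathbb E[v\mathbf 1\{\Psi>c\}]\big\}.
$$

*Proof.* We have $g(\tau)=\max\{c,g(0)\}$. By (2), $T>\tau+1$ implies $\Phi>c$. This proves both claims about $\Phi$.

Take $x>c$ with $p_x=\mathbb P(v\ge x)>0$, and put $a=1+\log(1/p_x)$. By (2), $g(a)-x\ge s(a)$. The derivation of (7), now with $\alpha=0$, shows that $\pi(x)\le g(a+3)$ unless $H(a,3)$ occurs. Off that event, $T\ge a+3$ implies $\Psi\ge x>c$ by (5). Thus

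$$
\mathbb E[v\mathbf 1\{\Psi>c\}]\ge\tfrac23e^{-4}p_x\,g(\tau+1).
$$

Let $x\downarrow c$. ∎

### D. Proof of Proposition 3

Both losses require $v\ge c$, so they vanish when $p=0$. Assume $p>0$, and put

$$
\sigma=\frac{g(\tau+1)}{\tau+1},\qquad\eta=\min\{1,(Np)^{-1/3}\}.
$$

We must prove the bound $C\sigma p\eta^2$. For a level $x$, write $u=|x-c|/\sigma$.

**Step 1: Consequences of concavity.** The ratio $g(t)/t$ is nonincreasing, and $s(t)\le s(t-)\le g(t)/t$. Therefore

$$
g(t)\ge\sigma t\ \text{ for }t\le\tau+1;\qquad g(t)\le\sigma t\ \text{ and }\ s(t-)\le\sigma\ \text{ for }t\ge\tau+1. \tag{9}
$$

Since $c=g(\tau)$ whenever $\tau>0$,

$$
\sigma\tau\le c\le g(\tau+1)=\sigma(\tau+1)\le c+\sigma. \tag{10}
$$

If $x\ge c+\sigma$, then $v\ge x$ forces $T\ge x/\sigma\ge\tau+u$. Hence

$$
\mathbb P(v\ge x)\le p\,e^{1-u}\qquad\text{for all }x\ge c. \tag{11}
$$

**Step 2: Integration over levels.** For $x\ge0$ define

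$$
\begin{aligned}
\lambda^-(x)&=\mathbb P\big(\Phi\ge\max\{c,\ x+\sigma u/4\},\ v<\pi(x)\big),\\
\lambda^+(x)&=\mathbb P\big(v\ge c,\ \Phi\le x-\sigma u/4,\ v\ge\pi(x)\big).
\end{aligned}
$$

On the event defining $\Delta^-(c)$, let $d=\Phi-\Psi$. Every $x\in(\Psi,\Psi+d/2)$ satisfies $\Phi-x\ge d/2\ge|x-c|/4$, and $v<\pi(x)$ by (5).

On the event defining $\Delta^+(c)$, let $d=\Psi-\Phi$. Every $x\in(\Psi-d/2,\Psi)$ satisfies $x-\Phi\ge d/2\ge|x-c|/4$, and $v\ge\pi(x_+)$ by (5).

Both intervals have length $d/2$. Separating the negative levels, Fubini's theorem gives

$$
\Delta^-(c)+\Delta^+(c)\le2\int_0^\infty(\lambda^-+\lambda^+)\,dx+2\,\mathbb E\big[(-\Phi)_+\mathbf 1\{v\ge c,\ v\ge\pi(0)\}\big]. \tag{12}
$$

Steps 3 and 4 show that each $\lambda\in\{\lambda^-,\lambda^+\}$ satisfies

$$
\text{(i) }\ \lambda(x)\le\frac{C}{N\min\{u,1\}^2},\qquad
\text{(ii) }\ \lambda(x)\le p\eta+\frac{C}{N\eta^2},\qquad
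\text{(iii) }\ \lambda(x)\le Cpe^{-u/2}.
$$

These bounds control the integral in (12). If $Np\le1$, (iii) suffices. If $Np>1$, then $1/N=p\eta^3$. Use (ii) for $u\le\eta$, (i) for $\eta<u\le1$, and a geometric mean of (i) and (iii) for $u>1$. This gives

$$
\int_0^\infty\lambda\,dx\le C\sigma\Big(p\eta^2+\int_\eta^1\frac{p\eta^3}{u^2}du+\int_1^\infty(p\eta^3)^{2/3}(pe^{-u/2})^{1/3}du\Big)\le C\sigma p\eta^2 .
$$

**Step 3: Bounds on $\lambda^-$.** Let $a$ be the least $t\ge0$ with $\varphi(t)\ge\max\{c,x+\sigma u/4\}$. If there is none, then $\lambda^-(x)=0$. Otherwise $g(a)\ge c$, so $e^{-a}\le p$.

We also have $s(a)\le\sigma$. For $a\ge\tau+1$ this is (9). For $a<\tau+1$ it follows from $s(a)\le g(a)-c$ and (10). Consequently

$$
g(a)-x\ge s(a)+\sigma u/4\ge\big(1+\min\{u,1\}/4\big)s(a),
$$

and Lemma 3(a) gives (i).

Next, $g(a+\eta)-x\ge s(a)+\eta\, s(a+\eta)\ge(1+\eta)s(a+\eta)$. Apply Lemma 3(a) at $a+\eta$, and add $\mathbb P(a\le T\le a+\eta)\le p\eta$. This gives (ii).

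For $x\ge c$, (iii) follows from (11). For $u\le2$ it follows from $\lambda^-\le p$. In the remaining case, $x<c$ and $u>2$, independence gives $\lambda^-(x)\le p\,\mathbb P(\pi(x)>c)$. Put $a'=x/\sigma+1$ and $\ell=\tau-a'$. By (10), $\ell\ge u-2>0$.

If $\pi(x)>c$, then $\pi(x)$ is a sample $g(b)$ with $b>\tau$. By (9), $g(b)\le\sigma(b+1)$, so $g(b)-x\le\sigma(b-a'+2)$, while $g(a')-x\ge\sigma$. Comparing the empirical profits of $g(b)$ and $g(a')$ shows that $H(a',\ell)$ occurs. Lemma 2 gives (iii).

**Step 4: Bounds on $\lambda^+$.** Let $b=\sup\{t:\varphi(t)\le x-\sigma u/4\}$, with $\sup\emptyset=0$. If $b=\infty$, then (2) gives $v<x\le\pi(x)$ and $\lambda^+(x)=0$. The probability also vanishes if $b=0$ or $g(b)\le x$.

So assume $0<b<\infty$ and $z=g(b)-x>0$. Then $s(b-)\ge z+\sigma u/4$. If $b\le\tau+1$, (10) gives $z\le\sigma(1+u)$. If $b>\tau+1$, then $z\le s(b-)\le\sigma$. In both cases

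$$
\frac{z}{s(b-)}\le\frac{1+u}{1+5u/4}\le1-\frac{\min\{u,1\}}9,
$$

and Lemma 3(b) gives (i).

The event $\{b-\eta\le T\le b,\ T\ge\tau\}$ has probability at most $p\eta$. If $b>\eta$, then

$$
g(b-\eta)-x\le z-\eta\, s(b-)\le(1-\eta)\,s((b-\eta)-), \tag{13}
$$

so Lemma 3(b) applies at $b-\eta$. This gives (ii).

For $x\ge c$, (iii) follows from (11) and $\pi(x)\ge x$. For $u\le2$ it is immediate. If $0\le x<c$ and $u>2$, then $c>2\sigma$, so $\tau>1$ by (10). For $t\ge\tau$ we then have $s(t)\le c/\tau<2\sigma$, and hence $\varphi(t)>c-2\sigma>x$. Thus $\lambda^+(x)=0$.

**Step 5: Negative levels.** By (2), $\varphi(t)\ge0$ for $t\ge1$. The last term of (12) therefore vanishes unless $\tau<1$. In that case $p>1/e$, $\sigma\ge g(1)/2$ and $\eta\ge N^{-1/3}$. It remains to prove

$$
\mathbb E\big[(-\Phi)_+\mathbf 1\{v\ge\pi(0)\}\big]\le Cg(1)N^{-2/3}. \tag{14}
$$

For $y\in(0,1]$, let $b_y=\sup\{t:\varphi(t)\le-yg(1)\}\le1$. If $b_y>0$, then $s(b_y-)\ge g(b_y)+yg(1)$, and so $g(b_y)\le(1-y/2)s(b_y-)$. Apply Lemma 3(b) with $x=0$, both at $b_y$ and after a shift by $N^{-1/3}$ as in (13). This gives

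$$
\mathbb P\big(\Phi\le-yg(1),\ v\ge\pi(0)\big)\le C\min\{1/(Ny^2),\ N^{-1/3}\}.
$$

Integrating over $y\in(0,1]$ bounds the contribution of $\min\{(-\Phi)_+,g(1)\}$ by $Cg(1)N^{-2/3}$.

The remainder $(-\Phi-g(1))_+$ is almost surely at most $s(T)\mathbf 1\{T<b_1\}$. By the second claim of Lemma 3(b), with $\alpha=1/2$, it contributes at most $Cg(1)/N$. This proves (14) and the proposition. ∎

### E. Proofs of the Upper Bounds

**Proof of Theorem 1.** We first show that for $p\in(0,1]$,

$$
\frac{p\min\{1,(Np)^{-2/3}\}}{1+\log(1/p)}\le2\,r_{n,N}\Big(p+\frac1n\Big). \tag{15}
$$

The function $\beta(y)=y^{2/3}/(1+\log y)$ decreases from $1$ to a value above $0.9$ on $[1,\sqrt e]$, and increases afterwards. Hence $\beta(y)\le2\beta(y')$ whenever $1\le y\le y'$. There are three cases.

- If $p\ge1/k$, the left side of (15) is at most $pN^{-2/3}\beta(1/p)\le2p\,r_{n,N}$.
- If $p<1/k$ and $k=N$, it is at most $p/(1+\log N)\le p\,r_{n,N}$.
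- If $p<1/k$ and $k=n$, it is at most $n^{-1/3}N^{-2/3}/(1+\log n)\le r_{n,N}/n$.

Write $p_i(c)=\mathbb P(v_i\ge c)$ and $\gamma_i(c)=g_i(1+\log(1/p_i(c)))$, with $\gamma_i(c)=0$ if $p_i(c)=0$. By Propositions 2 and 3 and Eq. (15), it suffices to show

$$
\sum_i\mathbb E\big[\gamma_i(c_i)\,(p_i(c_i)+1/n)\big]\le C\,\mathrm{OPT} \tag{16}
$$

for $c_i=\theta_i(\Phi)$ and for $c_i=\theta_i(\Psi)$.

Let $\mathrm{WEL}=\mathbb E\,W_v([n])$ be the optimal welfare. The set $\{i:\Phi_i>\theta_i(\Phi)\}$ lies in $S^*$, and $\{i:\Psi_i>\theta_i(\Psi)\}$ lies in $\hat S$, so both are feasible. Applying Lemma 4 conditionally on $c_i$ therefore gives

$$
\sum_i\mathbb E[\gamma_i(c_i)p_i(c_i)]\le100\,\mathrm{WEL}.
$$

Concavity gives $\gamma_i(c)\le c+g_i(1)$. By (6), $c_i\le\max_jv_j$, and by Markov's inequality $g_i(1)\le e\,\mathbb Ev_i$. Hence $\mathbb E\gamma_i(c_i)\le(1+e)\mathrm{WEL}$ for every $i$.

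Finally, $\mathrm{WEL}\le e\,\mathrm{OPT}$. This is known (Dhangwatnotai et al., 2015), and it has a short proof here. Given the set $\{i:v_i>z\}$, fix a basis of it. By Lemma 4, each member of the basis has $\Phi_i>z$ with conditional probability at least $1/e$. Thus

$$
\mathbb E\operatorname{rank}\{i:\Phi_i>z\}\ge e^{-1}\,\mathbb E\operatorname{rank}\{i:v_i>z\}.
$$

Integrating over $z\ge0$ gives the claim, and (16) follows. ∎

**Proof of Theorem 2.** Put $L=C_0\log(2nN/\delta)$ and $N'=N/L$, where $C_0$ is a large universal constant. Since $R\le\mathrm{OPT}$, we may assume $N'\ge n$. Let $a_0=\log N'$.

With probability at least $1-\delta$, the samples of every bidder satisfy

$$
|\#I-N|I||\le\sqrt{N|I|L}+L\ \text{ for all intervals }I,\qquad\sum_j(T_j-a_0)_+\le4L. \tag{17}
$$

For the first statement, apply Bernstein's inequality to the intervals with endpoints in $\{0,1/N,\dots,1\}$, and sandwich every other interval between two of them. For the second, use $\mathbb E\exp\{\frac12\sum_j(T_j-a_0)_+\}=(1+1/N')^N\le e^L$. From now on, fix samples satisfying (17), and take probabilities over the values only.

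By (17), $\rho(q,\alpha)\le C/(N'\alpha^2)$ for all $q$ and $\alpha$. We claim also that $H(a,3)$ fails whenever $e^{-a}\ge C_1/N'$, for a large universal $C_1$. For such $a$ we have $Y(a)\ge\frac45Ne^{-a}$. If $a+3<b\le a_0$, then $Y(b)\le3Ne^{-b}$, so

$$
(b-a+2)Y(b)\le15e^{-3}Ne^{-a}<Y(a).
$$

If $b>a_0$, then

$$
(b-a+2)Y(b)\le4L+3L(a_0-a+2)<\tfrac45Le^{a_0-a}\le Y(a).
$$

The proofs in Appendix C now give Lemma 3 with $N'$ in place of $N$. They also give Lemma 4 whenever $p>eC_1/N'$.

Appendix D uses the samples only through Lemma 3, except in bound (iii) for $\lambda^-$ when $x<c$ and $u>2$. On that range, which has length at most $c$, use (i) instead. Since $\sigma$ and $c$ are at most $\gamma_i(c)$, we obtain

$$
\Delta_i^-(c)+\Delta_i^+(c)\le C\gamma_i(c)\Big(\frac{p^{1/3}}{N'^{2/3}}+\frac1{N'}\Big)\le C\Big(\frac n{N'}\Big)^{2/3}\gamma_i(c)\Big(p\,\mathbf 1\{p>eC_1/n\}+\frac1n\Big),
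$$

where $p=p_i(c)$.

The proof of Proposition 2 holds conditionally on the samples. So does the proof of (16) with the indicator inserted, since $p>eC_1/n$ implies $p>eC_1/N'$. Hence $R\le C(n/N')^{2/3}\mathrm{OPT}$. ∎

### F. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** We use Assouad's method. Put

$$
m=\max\{1,\min\{n-1,N\}\},\qquad\eta=\tfrac1{10}(m/N)^{1/3},\qquad\nu=\log m,\qquad z_0=\nu+1-2\eta .
$$

Then $k/2\le m\le k$, $\eta\le1/10$ and $e^{-z_0}\le1/(2m)$.

*The instances.* For $\omega\in\{0,1\}$, let $P_\omega$ have hazard rate $1$ on $[0,z_0+(1-\omega)\eta)$ and hazard rate $h=1/(1-3\eta)$ afterwards. The two hazard rates differ only on $J=[z_0,z_0+\eta)$. The virtual values satisfy:

- below $z_0$, they are at most $\nu-2\eta$ under both laws;
- on $J$, they are at most $\nu-\eta$ under $P_0$ and at least $\nu+\eta$ under $P_1$.

Given $\omega\in\{0,1\}^m$, bidder $i\le m$ has law $P_{\omega_i}$. The remaining bidders are uniform on $[\nu,\nu+\eta/2]$, so their virtual values are within $\eta/2$ of $\nu$. If there are no remaining bidders, then $n=1$ and $\nu=0$. In either case, the best virtual surplus available without bidders $1,\dots,m$ is within $\eta/2$ of $\nu$.

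All these laws satisfy Assumption 1. Both $P_0$ and $P_1$ have hazard rate at least one, so

$$
\mathrm{OPT}\le\mathbb E\max_iv_i\le\nu+1+me^{-\nu-1}\le2+\log m .
$$

*From regret to testing.* For $i\le m$, let $A_i$ be the event that $v_i\in J$ and $v_j<z_0$ for all other $j\le m$. These events are disjoint. On $A_i$, a mechanism with winning probabilities $x(v)$ loses at least $(\eta/2)|x_i(v)-\omega_i|$ in virtual surplus.

Both densities are at least $1/(4m)$ on $J$, and they agree below $z_0$. Thus on $A_i$ the law of $v$ dominates a measure $\mu_i$ that does not depend on $\omega$ and has mass at least

$$
\frac{\eta}{4m}\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac{\eta}{8m}.
$$

Let $\hat\omega_i$ be the $\mu_i$-average of $x_i$, rounded to the nearest bit. Let $Z$ be the fraction of indices with $\hat\omega_i\ne\omega_i$. The loss in virtual surplus is nonnegative at every profile, so $R\ge\eta^2Z/32$.

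*The testing error.* The log-likelihood ratio of $P_1$ to $P_0$ at $v$ is $\mathbf 1\{v\in J\}\log h-(h-1)|J\cap[0,v]|$. Therefore

$$
\mathrm{KL}(P_1\|P_0)=(h\log h-h+1)\int_JP_1(v>z)\,dz\le\frac{(h-1)^2}2\cdot\frac{\eta}{2m}\le\frac{5\eta^3}{m}.
$$

The divergence for $N$ samples is at most $1/200$. By Pinsker's inequality, changing one bit of $\omega$ changes the law of the samples by at most $1/20$ in total variation.

For uniformly random $\omega$, this gives $\mathbb EZ\ge19/40$. Since $Z\le1$, it follows that $\mathbb P(Z\ge1/8)\ge2/5$. The same bound then holds for some fixed $\omega$. On this event,

$$
\frac R{\mathrm{OPT}}\ge\frac{\eta^2}{256(2+\log m)}\ge c_0\,r_{n,N}.\qquad∎
$$

**Proof of Corollary 1.** By Theorem 1 and Markov's inequality, $Cr_{n,N}\le\varepsilon$ is sufficient. By Theorem 3, $c_0r_{n,N}\le\varepsilon$ is necessary.

If $\varepsilon<c_0/\log(1+n)$, the necessary condition forces $N>n$. In this range $r_{n,N}=(n/N)^{2/3}/\log(1+n)$, and solving both conditions for $N$ proves the first claim.

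The bound $\beta(k)\le2\beta(N)$ gives $r_{n,N}\le C/\log(1+N)$ for all $n$. Hence $N^*\le e^{C/\varepsilon}$.

If $c_0/\log(1+n)\le\varepsilon\le c_0/2$, the necessary condition gives

$$
N^*\ge\min\{n,\,e^{c_0/\varepsilon}-1\}=e^{c_0/\varepsilon}-1\ge e^{c_0/(2\varepsilon)}.\qquad∎
$$
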